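# Time-Varying Interaction Estimation without Choosing a Taper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive directed information (ADI) follows a changing interaction by passing noisy instantaneous estimates through a taper, that is, a causal linear filter. Its accuracy depends on the taper, and ensemble versions of ADI hedge over a short list of them. Here, we determine what it costs to hedge over all of them. For $T$ samples in Gaussian noise, one causal estimator comes within a factor $(1+o(1))\ln T/\ln\ln T$ of the risk of the best taper, on every signal. Nothing is assumed about the signal, or about the length, shape or stability of the taper. The factor is optimal, including its leading constant, even among estimators that see the future. We also find the trade-off between the factors paid on the bias and on the variance. A growing ensemble attains one end of this trade-off in polynomial time. It allows sub-Gaussian martingale noise and competes with tapers that are replaced at unknown times.

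**Index Terms:** adaptive directed information, ensemble methods, universal filtering, oracle inequalities, Hankel operators

## 1. INTRODUCTION

Interactions among people, vehicles or neurons rarely stay fixed. They drift, switch on and off, and oscillate. Directed information (DI) [12] measures the strength and direction of an interaction, and adaptive directed information (ADI) [14] localizes it in time by weighting its summands with a taper. A taper that suits one kind of change can be useless for another.

Oselio, Sadeghian, Savarese and Hero [15] address this by combining a few exponential and uniform filters in a growing ensemble, which they analyze for piecewise constant interactions. Their goal, an estimate that does not depend on a good choice of filter, raises a more basic question. Can one causal estimator do nearly as well as *every* taper on *every* signal? Tapers have as many coefficients as there are samples, so the usual regret bounds do not answer this.

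In this paper, we show that it can, and that the exact price is a factor $(1+o(1))\ln T/\ln\ln T$. The form of the price has a simple explanation. A causal filter tuned to a spectral component of energy $x$ incurs risk of order $\ln(1+x)$. An estimator that must first find the component loses all of $x$, as long as $x<2\ln T$. The ratio is largest near this threshold.

The main work is to show that no signal is worse than this example. We prove that any signal tracked well by some taper is close to a solution of a low-order linear recurrence, and we bound the metric entropy of these solutions with a sharp constant. We then give a polynomial-time ensemble that also handles abrupt changes.

Sec. 2 reviews earlier work. Sec. 3 defines the problem, states the results and describes the ensemble. Sec. 4 applies them to drifting and rhythmic interactions, and Sec. 5 concludes. The proofs are in the appendices.

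## 2. Related Work

Guarantees for DI estimators mostly concern stationary processes [8, 11]. The ensemble in [15] builds on fixed shares [7] and growing sets of experts [20]. Its stated error bound, for $m$ changes and noise of finite variance, has order $\sqrt{mT\ln T}$ after the learning rate is optimized. Near-optimal online rates are known for particular classes, such as signals of bounded variation [2].

Moon and Weissman [13] and Garber and Hazan [5] compete online with the best finite impulse response filter on bounded signals. They obtain leading constant one, but their remainder grows at least linearly with the number of taps. It therefore gives no information about tapers whose length is comparable to $T$.

The closest work is that of Juditsky and Nemirovski [9], who mimic an unknown time-invariant filter, including a one-sided one, given a bound on its norm. They use pointwise loss. In the notation of Sec. 3, their squared error exceeds the oracle's by a factor of order $(V/\sigma^2)^3\ln T$, which is polynomial in $T$ in nonparametric regimes. For summed loss, Ostrovskii et al. [17] obtain a factor of order $V/\sigma^2+\ln T$ when the signal is close to a solution of a linear recurrence. Ostrovskii [16] obtains near-minimax rates for exact solutions. The estimators in [16, 17] fit their filter to a whole observation window. To our knowledge, no earlier causal estimator has a polylogarithmic price against all tapers on all signals.

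Our result is a causal counterpart of the $2\ln T$ oracle inequality of Donoho and Johnstone [4] for diagonal shrinkage, and our lower bound adapts their sparse-prior argument. The upper bound uses Hankel-norm approximation [1, 6], the corona theorem [3], and mixtures over nets as in [23]. It converts relative entropy into filtering error through Talagrand's inequality [21], in analogy with a continuous-time identity of Weissman [22]. The efficient ensemble uses the subspace rule of Karnin and Liberty [10] and a sequential form of Parrott's matrix completion [18].

## 3. ADI and the Price of an Unknown Taper

### 3.1. Definition of ADI and its risk

Fix two entities with features $X^i$ and $X^j$. Let
$$\theta_t=\mathrm I(X^i_{1:t};X^j_t\mid X^j_{1:t-1})$$
be the $t$-th summand of their DI. As in [15], we observe instantaneous estimates
$$y_t=\theta_t+\epsilon_t,\qquad t=1,\dots,T.$$
We allow $\theta$ to be any vector in $\mathbb R^T$, and we consider two noise models.

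- **(G)** The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$.
- **(S)** $\mathbb E[e^{u\epsilon_t}\mid\epsilon_1,\dots,\epsilon_{t-1}]\le e^{u^2\sigma^2/2}$ for all real $u$.

Both $T$ and $\sigma$ are known. An estimator is *causal* if $\hat\theta_t$ depends only on $y_1,\dots,y_t$. Its error is $\mathrm{MSE}=\mathbb E\sum_t(\hat\theta_t-\theta_t)^2$.

A *taper* on an interval $J=[t_0,t_1]$ of length $n$ is any vector $g=(g_0,\dots,g_{n-1})\in\mathbb R^n$, indexed by lag. Started at $t_0$ from a baseline $c$, it gives
$$\mathrm{ADI}_g(t)=c+\sum_{l=0}^{t-t_0}g_l\,(y_{t-l}-c).$$
Its *risk* is the sum of its squared bias and its steady-state variance:
$$B_J(g,c)=\sum_{t\in J}\Big(\theta_t-c-\sum_{l=0}^{t-t_0}g_l(\theta_{t-l}-c)\Big)^2,\qquad V_J(g)=\sigma^2n\|g\|^2 .$$
We write $B(g)$ and $V(g)$ when $J=[1,T]$ and $c=0$.

Under (G), the variance including start-up is $\sigma^2\sum_l(n-l)g_l^2\le V_J(g)$. It is $(1-o(1))V_J(g)$ for tapers supported on $o(n)$ initial lags, and at least $V_J(g)/2$ whenever $|g_l|$ is nonincreasing.

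### 3.2. The exact price

Limits are taken as $T\to\infty$. All $o(1)$ terms are uniform in $\theta$ and $g$, and $C$ denotes an absolute constant.

**Theorem 1.** *Assume (G). Let $A=A_T\to\infty$ with $A\le\ln T$. For large $T$ there is a causal estimator such that, for every $\theta\in\mathbb R^T$ and every taper $g$,*
$$\mathrm{MSE}\le A\,B(g)+(1+o(1))\frac{\ln T}{\ln A}\big(V(g)+\sigma^2\big).$$

**Theorem 2.** *Assume (G). Let $1\le A\le\ln T$ and $\rho\ge0$, and let $k=T^{o(1)}$ be a positive integer. Suppose that an estimator, causal or not, satisfies*
$$\mathrm{MSE}\le A\,B(g)+\rho\,V(g)+k\sigma^2\quad\text{for all }\theta\text{ and }g .$$
*Then $\rho\ge(\frac12-o(1))\ln T/\ln(1+2A)$. If $A\to\infty$, then $\rho\ge(1-o(1))\ln T/\ln A$.*

The proofs are in Appendices A and B. Taking $A=\ln T/\ln\ln T$ in Theorem 1, and $A=\ln T$ and $k=\lceil\ln T\rceil$ in Theorem 2, gives the main conclusion.

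**Corollary 1.** *Under (G),*
$$\inf_{\hat\theta\ \mathrm{causal}}\ \sup_{\theta\in\mathbb R^T}\ \frac{\mathrm{MSE}}{\sigma^2+\inf_g\{B(g)+V(g)\}}=(1+o(1))\frac{\ln T}{\ln\ln T}.$$
*The same holds with the outer infimum taken over all estimators.*

The signals used for Theorem 2 tend to zero uniformly. Adding a positive baseline therefore gives the same lower bound for nonnegative signals.

### 3.3. An expanding ensemble for all tapers

The estimator of Theorem 1 mixes over exponentially large sets. We now give an efficient one. Rescale so that $\sigma=1$, and let $L=\ln T$ with $T\ge16$.

A *base filter* lives on an interval $J$. Before seeing $y_t$, it chooses a prediction $p_t$ and a number $\alpha_t\in[0,1]$. Its output and loss are
$$\hat\theta_t=y_t-\alpha_t(y_t-p_t),\qquad \ell_t=\alpha_t^2(y_t-p_t)^2+3(1-\alpha_t^2).\tag{1}$$
Each interval has a *pass-through filter*, with $\alpha_t=0$. It also has one *regression filter* for each baseline $c\in\{j/T:j\in\mathbb Z,\ |j|\le T^2\}$.

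To define a regression filter, let $J=[t_0,t_1]$, $n=|J|$, $\lambda=32nL$, and
$$x_t=(y_{t-1}-c,\dots,y_{t_0}-c,0,\dots,0)^\top\in\mathbb R^n .$$
Let $X_t$ have rows $x_{t_0}^\top,\dots,x_t^\top$. The filter keeps a matrix $U$ with orthonormal columns, initially $I$, and a matrix $M$, initially $9\lambda I$. At time $t$ it does the following.

1. While $\|X_tU\|^2>8\lambda$, find a unit vector $v$ in the range of $U$ that maximizes $\|X_tv\|$. Replace $U$ by an orthonormal basis of the part of that range orthogonal to $v$.
2. Set $r_t=MU(U^\top MU)^{-1}U^\top x_t$, with $r_t=0$ if $U$ is empty. Set $z_t=x_t-r_t$, and replace $M$ by $M-r_tr_t^\top$.
3. With $G_t=\lambda I+\sum_{t_0\le s<t}z_sz_s^\top$, set
$$p_t=c+z_t^\top G_t^{-1}\sum_{t_0\le s<t}z_s(y_s-c),\qquad\alpha_t=(1+z_t^\top G_t^{-1}z_t)^{-1/2}.$$

Thus the filter learns a taper by ridge regression, using only directions in which the lagged data rise above the noise.

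The ensemble weights $w_{j,1}$ are uniform over the base filters that start at time 1. After seeing $y_t$, set
$$v_{j,t}=\frac{w_{j,t}e^{-\ell_{j,t}/12}}{\sum_iw_{i,t}e^{-\ell_{i,t}/12}},\qquad\overline{\mathrm{ADI}}(t)=\sum_jv_{j,t}\hat\theta_{j,t}.\tag{2}$$
Filters that continue keep $w_{j,t+1}=v_{j,t}$. The total weight of the filters ending at $t$ is shared equally among those starting at $t+1$.

**Theorem 3.** *Assume (S). The estimator $\overline{\mathrm{ADI}}$ is causal and uses polynomially many arithmetic operations and eigendecompositions. For every $\theta\in\mathbb R^T$, every partition of $[1,T]$ into intervals $J_1,\dots,J_m$, all tapers $g^{(j)}$ and all baselines $|c_j|\le\sigma T$,*
$$\mathrm{MSE}\le C\sum_{j=1}^m\Big(B_{J_j}(g^{(j)},c_j)+V_{J_j}(g^{(j)})\ln T\Big)+Cm\sigma^2\ln T.\tag{3}$$
*If running time is ignored, a larger ensemble satisfies*
$$\mathrm{MSE}\le\frac{C\ln T}{\ln\ln T}\sum_{j=1}^m\Big(B_{J_j}(g^{(j)},c_j)+V_{J_j}(g^{(j)})\Big)+Cm\sigma^2\ln T.\tag{4}$$

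The proof is in Appendix C. By Theorem 2, a constant factor on the bias forces a factor of order $\ln T$ on the variance, as in (3). The factor in (4) also has optimal order.

## 4. Application to Drifting and Rhythmic Interactions

To bound the error of the ensemble on a class of signals, it suffices to exhibit a good taper for each signal. For example, suppose that on each of $m$ intervals
$$\theta_t=c+\operatorname{Re}\sum_{j=1}^k a_j(t)e^{i\omega_jt},\qquad a_j(t_0-1)=0,\qquad|a_j(t)-a_j(t-1)|\le\delta,$$
where $|c|\le\sigma T$ and $k\delta^2\le\sigma^2$. The levels and frequencies are unknown and may differ between intervals. The frequencies need not be separated.

Define $g$ by
$$1-\sum_lg_lz^l=\prod_{j,\pm}\frac{(1-\alpha)(1-e^{\pm i\omega_j}z)}{1-(1-\alpha)e^{\pm i\omega_j}z},\qquad0<\alpha\le1 .$$
Each factor has modulus at most one on the unit circle, so Parseval's identity gives $\|g\|^2\le2-2(1-\alpha)^{2k}\le4k\alpha$. The factor for $+\omega_j$ maps $a_j(t)e^{i\omega_jt}$ to a sequence bounded by $\delta/\alpha$, and the other factors are causal contractions. Hence $B_J\le|J|k^2\delta^2/\alpha^2$. With $\alpha^3=k\delta^2/(\sigma^2\ln T)$, the bound (3) becomes
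$$\mathrm{MSE}\le Ck^{4/3}\,T\,(\delta\sigma^2\ln T)^{2/3}+Cm\sigma^2\ln T .$$

The case $k=1$, $\omega_1=0$ describes slow drift interrupted by jumps. For $\delta=0$, taking $g=0$ gives $Cm\sigma^2\ln T$ for the piecewise constant signals of [15]. The estimator is the same in all these cases.

## 5. Conclusion

A single causal estimator can stand in for all tapers, at the exact price $(1+o(1))\ln T/\ln\ln T$. A polynomial-time ensemble pays a constant factor on the bias and the corresponding optimal factor, of order $\ln T$, on the variance.

We do not know whether (4) can be attained in polynomial time. The results also take the additive noise model as given. Verifying that model for a particular estimator of conditional mutual information is a separate problem.

## Appendix A. Proof of Theorem 1

In all appendices $\sigma=1$ and $L=\ln T$. Singular values $s_i(\cdot)$ are in decreasing order.

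We identify square-summable sequences with power series in the Hardy space $H^2$. Let $\mathcal R_k$ be the set of functions with real coefficients of the form
$$\frac{q(z)}{\prod_{i=1}^k(1-a_iz)},\qquad\deg q<k,\quad|a_i|<1,$$
with $\mathcal R_0=\{0\}$. The list of $a_i$ can be taken closed under conjugation, and $\mathcal R_k-\mathcal R_l\subset\mathcal R_{k+l}$.

We recall three published results and then prove four propositions.

**Lemma 1** (Adamjan–Arov–Krein and Kronecker; [1], [19, Ch. 1 and 4]). *Let $H$ be a real Hankel operator of finite rank on $\ell^2$. For each $k\ge0$ there is a real Hankel operator $H_k$ of rank at most $k$ with $\|H-H_k\|=s_{k+1}(H)$. A bounded real Hankel operator $(c_{i+j})_{i,j\ge0}$ has rank at most $k$ if and only if $\sum_jc_jz^j\in\mathcal R_k$.*

The optimal approximant is real because it is unique.

**Lemma 2** (Carleson [3]). *If $\phi_1,\phi_2$ are analytic and bounded by 2 on the unit disk, and $|\phi_1|+|\phi_2|\ge0.01$ there, then $\psi_1\phi_1+\psi_2\phi_2=1$ for some analytic $\psi_1,\psi_2$ bounded by $C$.*

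**Lemma 3** (Talagrand [21]). *If $\epsilon\sim\mathcal N(0,1)$ and $u$ is an increasing function of $\epsilon$, then $\mathbb E(u-\epsilon)^2\le2\,\mathrm{KL}(\mathrm{law}(u)\,\|\,\mathcal N(0,1))$.*

The first proposition is a finite-sample analogue of the Szegő–Kolmogorov prediction bound.

**Proposition 1.** *Suppose $\theta_t=\sum_{l=1}^{t-1}h_l\theta_{t-l}+e_t$ for $1\le t\le N$. Let $\Theta$ be the $N\times N$ lower triangular Toeplitz matrix with first column $\theta$. For every $\lambda>0$,*
$$\ln\det(I+\Theta\Theta^\top/\lambda)\le N\|h\|^2+N\|e\|^2/\lambda .$$

*Proof.* Let $G$ and $E$ be the lower triangular Toeplitz matrices with first columns $(1,-h_1,\dots,-h_{N-1})$ and $e$. Then $G\Theta=E$ and $\det G=1$. The left side therefore equals $\ln\det(GG^\top+EE^\top/\lambda)$. Since $\ln x\le x-1$, this is at most $\|G\|_F^2+\|E\|_F^2/\lambda-N$, which gives the claim. ∎

**Proposition 2.** *Let $T\ge2$, $k\ge1$ and $0<\varepsilon<1/2$. The vectors of the first $T$ coefficients of the functions $f\in\mathcal R_k$ with $\|f\|\le1$ can be covered by at most*
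$$\exp\big\{k\big(\tfrac12L+C\ln^2(1/\varepsilon)\big)\big\}$$
*balls of radius $\varepsilon$.*

*Proof.* Put $u(z)=f((1-1/T)z)$. Then $u\in\mathcal R_k$, $\|u\|\le1$, and its parameters satisfy $|a_i|\le1-1/T$. Since $(1-1/T)^{-(T-1)}\le e$, it suffices to cover these functions $u$ in $H^2$ with radius $\varepsilon/3$.

*Rounding the poles.* Let $d(a,z)=|z-a|/|1-\bar az|$. In this metric the disk $|a|\le1-1/T$ has a $\frac12$-net of at most $CT$ points, because the annulus $2^{-j-1}\le1-|a|\le2^{-j}$ needs at most $C2^j$. Its real diameter has a real $\frac12$-net of at most $CL$ points.

Round each real $a_i$ to the second net. Round each nonreal conjugate pair to a point of the first net and its conjugate. The resulting list $(\tilde a_i)$ takes at most $(C\sqrt T)^k$ values.

*Correcting the rounding.* Let $b$ and $\tilde b$ be the Blaschke products with zeros $(a_i)$ and $(\tilde a_i)$. Write $\mathcal K_b=H^2\ominus bH^2$. This space consists of the functions $q/\prod_i(1-\bar a_iz)$ with $\deg q<k$, so it contains $u$. We claim that for every integer $p\ge1$,
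$$\operatorname{dist}(u,\mathcal K_{\tilde b^p})\le C(0.9)^p.\tag{5}$$

Since $d(a_i,\tilde a_i)\le\frac12$,
$$1-d(\tilde a_i,z)^2\ge\tfrac13\big(1-d(a_i,z)^2\big).$$
Indeed, by Möbius invariance we may take $a_i=0$. The ratio $(1-d(\tilde a_i,z)^2)/(1-|z|^2)$ is then $(1-|\tilde a_i|^2)/|1-\bar{\tilde a}_iz|^2\ge\frac13$.

If $|b(z)|\le\frac12$, then $\sum_i(1-d(a_i,z)^2)\ge1-|b(z)|^2\ge\frac34$. This gives $|\tilde b(z)|\le e^{-1/8}<0.89$. Hence $|b|+|w-\tilde b|\ge0.01$ on the disk whenever $0.9\le|w|\le1$.

Let $P$ be the orthogonal projection onto $\mathcal K_b$. The space $bH^2$ is invariant under multiplication by bounded analytic functions. So the map sending $\phi$ to the operator $v\mapsto P(\phi v)$ on $\mathcal K_b$ is a contractive algebra homomorphism, and it sends $b$ to zero. Let $W$ be the image of $\tilde b$.

By Lemma 2, $\|(w-W)^{-1}\|\le C$ for $0.9\le|w|\le1$. Since $\|W\|\le1$, the spectrum of $W$ lies in $|w|<0.9$, and Cauchy's formula gives $\|W^p\|\le C(0.9)^p$. Therefore
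$$\operatorname{dist}(u,\mathcal K_{\tilde b^p})=\sup_{\|v\|\le1}|\langle u,\tilde b^pv\rangle|=\sup_{\|v\|\le1}|\langle u,W^pPv\rangle|\le C(0.9)^p,$$
which is (5).

*Counting.* Choose $p\le C\ln(1/\varepsilon)$ so that (5) is at most $\varepsilon/6$. The space $\mathcal K_{\tilde b^p}$ has complex dimension $kp$, so its unit ball has an $\varepsilon/6$-net of at most $(18/\varepsilon)^{2kp}$ points. Take the union of these nets over the rounded lists, and take real parts of the coefficients. ∎

From now on let $\kappa=\ln A$, so that $\kappa\to\infty$ and $\kappa\le\ln L$.

**Proposition 3.** *For large $T$ there are nonempty finite sets $\mathcal S_D\subset\mathbb R^T$, $D=1,2,\dots$, with*
$$\ln|\mathcal S_D|\le(1+o(1))\frac{DL}{2\kappa}$$
*uniformly in $D$, and with the following property. For every $\theta$ and every $g$ with $V(g)\le T/\sqrt L$, there are $D$ and $\nu\in\mathcal S_D$ such that*
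$$D\le(1+o(1))\big(V(g)+AB(g)/L+1\big),\qquad\|\theta-\nu\|^2\le48DL/\kappa^2 .$$

*Proof. Step 1: singular values.* The assumption gives $|g_0|\le L^{-1/4}$. Put $h_l=g_l/(1-g_0)$ for $1\le l<T$, and $h_l=0$ for $l\ge T$. Then $\theta$ satisfies the recursion of Proposition 1 on $[1,T]$, with $\|e\|^2=B(g)/(1-g_0)^2$.

Let $n=\lceil T/\kappa\rceil$ and $N=T+n$. Extend $\theta$ to $[1,N]$ by the same recursion, with $e_t=0$ for $t>T$. Set $\lambda=TL/A$ and $x_i=s_i(\Theta)^2/\lambda$. Let $D$ be the least integer exceeding
$$\frac NT\cdot\frac{V(g)+AB(g)/L}{(1-g_0)^2}.$$
This $D$ satisfies the stated bound, and Proposition 1 gives
$$\sum_i\ln(1+x_i)\le D.\tag{6}$$

*Step 2: rational approximation.* Put $c_j=\theta_{N-j}$ for $0\le j<N$, and $c_j=0$ for $j\ge N$. The Hankel operator $H=(c_{i+j})$ is $\Theta$ with its rows reversed, padded with zeros.

Fix $\tau>0$ and let $k(\tau)=\#\{i:x_i>\tau\}$. Apply Lemma 1 with $k=k(\tau)$, and write $H_k=(c'_{i+j})$ and $\Delta=H-H_k$. Every singular value of $\Delta$ is at most $\sqrt{\lambda\tau}$. Also $s_{i+k}(\Delta)\le s_i(H)$ by Weyl's inequality. Thus
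$$\sum_{j\ge0}(j+1)(c_j-c_j')^2=\|\Delta\|_F^2\le\lambda\Big(k\tau+\sum_i\min(x_i,\tau)\Big)\le\frac{2\lambda D\tau}{\ln(1+\tau)}.$$
The last step uses $k\tau\le\sum_i\min(x_i,\tau)$, the inequality $\min(x,\tau)\le\tau\ln(1+x)/\ln(1+\tau)$, and (6).

Identify the original signal with
$$F(z)=\sum_{j=0}^{T-1}\theta_{T-j}z^j=\sum_{j\ge0}c_{j+n}z^j .$$
Deleting the first $n$ rows of $H_k$ shows that $\sum_jc'_{j+n}z^j\in\mathcal R_k$. Keeping only the terms $j\ge n$ in the bound on $\|\Delta\|_F^2$ gives
$$\operatorname{dist}(F,\mathcal R_{k(\tau)})^2\le\frac{2\kappa LD\tau}{A\ln(1+\tau)}.\tag{7}$$

Use the levels $\tau_j=A\kappa^{-2}e^{j\kappa^2}$, $j\ge0$. For large $T$ we have $\tau_0\ge1$ and $\ln(1+\tau_0)=(1+o(1))\kappa$. Put $k_j=k(\tau_j)$ and $\delta_j^2=3DL\kappa^{-2}e^{j\kappa^2}$. By (7),
$$\operatorname{dist}(F,\mathcal R_{k_j})\le\delta_j\quad\text{for all }j\ge0.\tag{8}$$
A number $x\ge0$ exceeds at most $\ln(1+x)/\kappa^2$ of the levels $\tau_1,\tau_2,\dots$. So (6) gives
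$$k_0\le\frac D{\ln(1+\tau_0)},\qquad\sum_{j\ge1}k_j\le\frac D{\kappa^2}.\tag{9}$$

*Step 3: covering.* Fix $D$ and a nonincreasing sequence of nonnegative integers $(k_j)$ satisfying (9). For large $T$ its sum is at most $D$, so there are at most $2^D$ such sequences. Let $\mathcal F$ be the set of real polynomials of degree less than $T$ that satisfy (8). We construct $4\delta_j$-nets of $\mathcal F$, contained in $\mathcal F$, by descending induction on $j$.

At the first index with $k_j=0$, the net $\{0\}$ suffices. Now suppose the net at level $j+1$ is given. For each of its points $F'$, fix $f'\in\mathcal R_{k_{j+1}}$ within $\frac65\delta_{j+1}$ of $F'$. Each $F\in\mathcal F$ within $4\delta_{j+1}$ of $F'$ has some $f\in\mathcal R_{k_j}$ within $\frac65\delta_j$ of it. For large $T$,
$$f-f'\in\mathcal R_{k_j+k_{j+1}},\qquad\|f-f'\|\le6\delta_{j+1}.$$

Apply Proposition 2 with $\varepsilon=\delta_j/(12\delta_{j+1})=e^{-\kappa^2/2}/12$. Here $\ln^2(1/\varepsilon)=O(\kappa^4)=o(L)$. After truncation to $T$ coefficients, all such $F$ are covered by
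$$\exp\{(k_j+k_{j+1})(1+o(1))L/2\}$$
balls of radius $2\delta_j$. Choosing a point of $\mathcal F$ in each ball that meets it gives the net at level $j$.

By (9), the net at level 0 has log-cardinality at most
$$\Big(k_0+2\sum_{j\ge1}k_j\Big)(1+o(1))\frac L2\le(1+o(1))\frac{DL}{2\kappa}.$$
Its squared radius is $16\delta_0^2=48DL/\kappa^2$. Let $\mathcal S_D$ be the union of these nets over the sequences $(k_j)$. This adds at most $D\ln2=o(DL/\kappa)$ to the log-cardinality. ∎

**Proposition 4.** *Assume (G). Let $\pi$ be a probability distribution on a countable subset of $\mathbb R^T$, and let $Q=\sum_\nu\pi(\nu)\mathcal N(\nu,I)$. Let $Q_t$ be the conditional distribution function of the $t$-th coordinate under $Q$, given $y_1,\dots,y_{t-1}$. Put $u_t=\Phi^{-1}(Q_t(y_t))$, where $\Phi$ is the standard normal distribution function. Then for all $\theta$ and $\nu$,*
$$\mathbb E\|u-\epsilon\|^2\le\|\theta-\nu\|^2+2\ln(1/\pi(\nu)).$$

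*Proof.* Given the past, $\Phi^{-1}\circ Q_t$ is an increasing bijection of $\mathbb R$ that maps the law $Q_t$ to $\mathcal N(0,1)$. Relative entropy is invariant under this bijection. Lemma 3 therefore gives
$$\mathbb E[(u_t-\epsilon_t)^2\mid y_1,\dots,y_{t-1}]\le2\,\mathrm{KL}(\mathcal N(\theta_t,1)\,\|\,Q_t).$$
By the chain rule, $\mathbb E\|u-\epsilon\|^2\le2\,\mathrm{KL}(\mathcal N(\theta,I)\,\|\,Q)$. The claim follows from $Q\ge\pi(\nu)\mathcal N(\nu,I)$. ∎

We now combine these results. Let $\pi$ choose $D$ with probability $2^{-D}$, and then a uniform point of $\mathcal S_D$. With $u$ as in Proposition 4 and $R=L^{1/8}$, define the causal estimator
$$\hat\theta_t=y_t-u_t\,\mathbf 1\Big\{\sum_{s\le t}u_s^2\le R^2T\Big\}.$$

We always have $\mathrm{MSE}\le2T+2R^2T$. If $V(g)>T/\sqrt L$, this is at most $4L^{3/4}V(g)=o(L/\kappa)V(g)$, and the theorem holds.

Suppose instead that $V(g)\le T/\sqrt L$. Pathwise,
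$$\|\hat\theta-\theta\|^2\le\|u-\epsilon\|^2+\|\epsilon\|^2\,\mathbf 1\{\|u\|>R\sqrt T\}.$$
On the event $\|\epsilon\|\le2\sqrt T$, the last term is at most $4\|u-\epsilon\|^2/(R-2)^2$. The complementary event contributes $O(1)$ to its expectation, by the chi-square tail bound. Propositions 3 and 4 now give
$$\mathrm{MSE}\le(1+o(1))\Big(\frac{48DL}{\kappa^2}+2D\ln2+2\ln|\mathcal S_D|\Big)+O(1)\le(1+o(1))\frac{DL}{\kappa}.$$
Substitute the bound on $D$. The coefficient of $B(g)$ is $(1+o(1))A/\kappa$, which is at most $A$ for large $T$. ∎

## Appendix B. Proof of Theorem 2

We use sums of slowly growing sinusoids. Fix $\delta\in(0,1)$ and let $2\le K\le L^2$. Set
$$r=K^{1/(2T)},\qquad\mu^2=2(1-\delta)L,\qquad N=\lfloor T/(kL^3)\rfloor=T^{1-o(1)}.$$
For $1\le j\le kN$ and $t\in\mathbb Z$, let $\omega_j=1+jL^3/T\in(1,2]$ and $\phi_j(t)=r^t\cos\omega_jt$.

Summing geometric series, the Gram matrix of the $\phi_j$ on $(-\infty,s]$ is
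$$\Gamma^s_{jl}=\frac{r^{2s}}2\operatorname{Re}\sum_\pm\frac{e^{is(\omega_j\pm\omega_l)}}{1-r^{-2}e^{-i(\omega_j\pm\omega_l)}}.$$
The term with $j=l$ and the minus sign equals $r^{2s}\gamma$, where
$$\gamma=\frac1{2(1-r^{-2})}\ge\frac T{2\ln K}.$$
For $|\varphi|\le4$ we have $|1-r^{-2}e^{i\varphi}|\ge|\varphi|/C$. So the absolute values of all other terms in a row sum to at most $Cr^{2s}T/L^2=o(r^{2s}\gamma)$. Hence $\Gamma^s=r^{2s}\gamma(I+o(1))$ in operator norm.

Put $u_j=\phi_j/\sqrt{(K-1)\gamma}$. The Gram matrix of the $u_j$ is then $I+o(1)$ on $[1,T]$, and $(I+o(1))/(K-1)$ on $(-\infty,0]$.

Split the indices into $k$ groups of size $N$. Choose one index $j_a$ from each group, and set
$$\theta=\mu\sum_{a=1}^ku_{j_a}.\tag{10}$$

**Proposition 5.** *Every signal (10) has a taper with*
$$V(g)\le(2+o(1))k\ln K,\qquad B(g)\le(1+o(1))\frac{k\mu^2}{K-1}.$$

*Proof.* Let $P(z)=\prod_{a,\pm}(1-re^{\pm i\omega_{j_a}}z)$. Define $g$ by the expansion
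$$1-\sum_lg_lz^l=\frac{P(z)}{P(z/r^2)},$$
truncated to $T$ coefficients. The right side is analytic on the closed unit disk and equals 1 at the origin. Its modulus on the unit circle is $r^{2k}$. By Parseval's identity,
$$\|g\|^2\le r^{4k}-1=(2+o(1))\frac{k\ln K}{T}.$$

Formula (10) defines $\theta_t$ for all integers $t$. The series $F(z)=\sum_{t\ge1}\theta_tz^t$ is a rational function with denominator $P$. On the unit circle, this rational function equals $-\sum_{t\le0}\theta_tz^t$. The residuals that define $B(g)$ are coefficients of $F(z)P(z)/P(z/r^2)$, which is analytic on the closed disk. By Parseval's identity again,
$$B(g)\le r^{4k}\sum_{t\le0}\theta_t^2=(1+o(1))\frac{k\mu^2}{K-1}.\qquad∎$$

**Proposition 6.** *Every estimator has $\mathrm{MSE}\ge(1-o(1))k\mu^2$ on some signal (10).*

*Proof.* Draw the $j_a$ independently and uniformly from their groups. Project $\hat\theta$ onto the span of the $u_j$ in $\mathbb R^T$, and let $\beta^{(a)}\in\mathbb R^N$ be its coefficients in group $a$. With $\mathbf e_j$ denoting coordinate vectors,
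$$\|\hat\theta-\theta\|^2\ge(1-o(1))\sum_a\|\beta^{(a)}-\mu\mathbf e_{j_a}\|^2 .$$

Fix $a$ and condition on the choices in the other groups. Let $E_j$ be the event
$$\|\beta^{(a)}-\mu\mathbf e_j\|^2\le(1-1/L)\mu^2 .$$
On $E_j$ we have $2\mu\beta^{(a)}_j\ge\|\beta^{(a)}\|^2+\mu^2/L$. This implies $\beta^{(a)}\neq0$ and $(\beta^{(a)}_j)^2\ge\|\beta^{(a)}\|^2/L$. So at most $L$ of the events $E_j$ occur together.

Let $\mathbb P_j$ be the law of the data when $j_a=j$, and let $\mathbb P_0$ be the law when the $a$-th term of (10) is omitted. Under $\mathbb P_j$, the log-likelihood ratio against $\mathbb P_0$ is normal, with mean $(1-\delta+o(1))L$ and variance $O(L)$. Hence, uniformly,
$$\mathbb P_j(E_j)\le T^{1-\delta/2}\,\mathbb P_0(E_j)+o(1).$$
The average over $j$ is at most $T^{1-\delta/2}L/N+o(1)=o(1)$. Each group therefore contributes at least $(1-o(1))\mu^2$ to the average error. ∎

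Insert Propositions 5 and 6 into the hypothesis of Theorem 2. Provided $A\le K-1$, this gives
$$\rho\ge(1-\delta)\Big(1-\frac A{K-1}-o(1)\Big)\frac L{\ln K}.$$
Take $K=1+2A$ for the first claim and $K=1+A\ln A$ for the second. Since $\delta$ was arbitrary, both claims follow. ∎

## Appendix C. Proof of Theorem 3

We first analyze the weights, and then one regression filter.

**Proposition 7.** *Assume (S). Let $\pi$ be a probability distribution on a countable family of filters of the form (1) on $[1,T]$. Average their outputs at time $t$ with weights proportional to $\pi_j\exp(-\sum_{s\le t}\ell_{j,s}/12)$. For every $j$, the resulting estimator satisfies*
$$\mathrm{MSE}\le4\,\mathbb E\sum_t(\ell_{j,t}-\epsilon_t^2)+48\ln(1/\pi_j).$$

*Proof.* Consider one filter at one time, and condition on the past. Put $d=\alpha(p-\theta)$ and $\beta=1-\alpha^2\ge(1-\alpha)^2$. Then
$$\hat\theta-\theta=d+(1-\alpha)\epsilon,\qquad\ell-\epsilon^2=d^2-2\alpha d\epsilon-\beta\epsilon^2+3\beta .$$
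It follows that
$$Y:=\tfrac14(\hat\theta-\theta)^2-(\ell-\epsilon^2)\le-\tfrac12d^2+2\alpha d\epsilon+\tfrac32\beta\epsilon^2-3\beta .$$

By (S), $\mathbb Ee^{-d^2/12+\alpha d\epsilon/3}\le1$. Integrating (S) over a Gaussian $u$ gives $\mathbb Ee^{\beta\epsilon^2/4}\le(1-\beta/2)^{-1/2}\le e^{\beta/2}$. The Cauchy–Schwarz inequality now gives $\mathbb Ee^{Y/12}\le1$.

Let $w_{i,t}$ and $v_{i,t}$ be the normalized weights before and after $y_t$ is seen, and let $\bar\theta_t$ be the averaged output. Put
$$\Xi_t=\sum_iw_{i,t}e^{Y_{i,t}/12},\qquad\Omega_t=\sum_iw_{i,t}e^{-(\ell_{i,t}-\epsilon_t^2)/12}.$$
By Jensen's inequality,
$$\frac{(\bar\theta_t-\theta_t)^2}{48}\le\ln\sum_iv_{i,t}e^{(\hat\theta_{i,t}-\theta_t)^2/48}=\ln\Xi_t-\ln\Omega_t .$$
The moment bound gives $\mathbb E\prod_t\Xi_t\le1$, so $\mathbb E\sum_t\ln\Xi_t\le0$. The other product telescopes:
$$\prod_t\Omega_t\ge\pi_j\exp\Big(-\sum_t(\ell_{j,t}-\epsilon_t^2)/12\Big).$$
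Summing over $t$ and taking expectations completes the proof. ∎

For a regression filter, let $X$ and $Z$ be the matrices with rows $x_t^\top$ and $z_t^\top$, $t\in J$.

**Proposition 8.** *Steps 1 and 2 are well defined, and $\|X-Z\|^2\le9\lambda$. If $\Theta_1$ is any matrix with $\|X-\Theta_1\|^2\le\lambda$, then*
$$\ln\det(I+ZZ^\top/\lambda)\le5\ln\det(I+\Theta_1\Theta_1^\top/\lambda).$$

*Proof.* We show by induction that $M\succ0$. Step 2 ensures $U^\top r_t=U^\top x_t$, and this remains true as the range of $U$ shrinks. So after Step 1 at time $t$,
$$U^\top MU-U^\top x_tx_t^\top U=9\lambda I-U^\top X_t^\top X_tU\succ0 .$$
It follows that
$$r_t^\top M^{-1}r_t=x_t^\top U(U^\top MU)^{-1}U^\top x_t<1,$$
and hence $M-r_tr_t^\top\succ0$. At the end $M=9\lambda I-(X-Z)^\top(X-Z)$, which proves the first claim.

Let $k$ be the total number of vectors removed in Step 1. Each $z_t$ is orthogonal to the final range of $U$, so $\operatorname{rank}Z\le k$.

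To bound $k$, let $S=I+X_t^\top X_t/\lambda$, and let the columns of $W$ be the vectors removed so far. By the Schur complement formula,
$$\Psi:=\frac{\det S}{\det(U^\top SU)}=\frac1{\det(W^\top S^{-1}W)}.$$
Initially $\Psi=1$. The second expression shows that $\Psi$ does not decrease when a row is added to $X_t$. A removal deletes an eigenvalue greater than 9 from $U^\top SU$, so it multiplies $\Psi$ by more than 9.

Write $D=\ln\det(I+\Theta_1\Theta_1^\top/\lambda)$. Eigenvalue interlacing and $s_i(X)\le s_i(\Theta_1)+\sqrt\lambda$ give, at the end,
$$9^k\le\Psi\le\prod_{i\le k}\big(1+s_i(X)^2/\lambda\big)\le3^ke^D .$$
Thus $k\le D$. Finally, $s_i(Z)\le s_i(\Theta_1)+4\sqrt\lambda$, so
$$\ln\det(I+ZZ^\top/\lambda)\le k\ln33+D\le5D.\qquad∎$$

**Proposition 9.** *Assume (S). For every taper with $|g_0|\le\frac12$, the regression filter on $J$ with baseline $c$ satisfies*
$$\mathbb E\sum_{t\in J}(\ell_t-\epsilon_t^2)\le C\big(B_J(g,c)+LV_J(g)+1\big).$$

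*Proof.* Restrict $y$ and $\theta$ to $J$ and subtract $c$ from both. Write $X=\Theta_1+E$, where $\Theta_1$ contains the lagged signal and $E$ the lagged noise. Put
$$h=\frac{(g_1,\dots,g_{n-1},0)^\top}{1-g_0},\qquad e=\theta-\Theta_1h .$$
Then $\|e\|^2\le4B_J$ and $n\|h\|^2\le4V_J$.

*Ridge identities.* For any fixed matrix $Z$, Step 3 computes the successive conditional means and the conditional variances $\alpha_t^{-2}$ of the law $\mathcal N(0,I+ZZ^\top/\lambda)$. Factoring its density gives the standard algebraic identities
$$\sum_t\alpha_t^2(y_t-p_t)^2=\min_v\big\{\|y-Zv\|^2+\lambda\|v\|^2\big\},\qquad\sum_t\ln\alpha_t^{-2}=\ln\det(I+ZZ^\top/\lambda).$$
They hold for every realization of $y$ and $Z$.

*The squared term of the loss.* Each $z_t$ depends only on the past, so $\mathbb E(\|y-Zh\|^2-\|\epsilon\|^2)=\mathbb E\|\theta-Zh\|^2$. Also,
$$\theta-Zh=e-Eh+(X-Z)h .$$
The noise variables are uncorrelated and have variance at most one, so $\mathbb E\|Eh\|^2\le n\|h\|^2$. By Proposition 8,
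$$\mathbb E\sum_t\big(\alpha_t^2(y_t-p_t)^2-\epsilon_t^2\big)\le3\|e\|^2+(3n+28\lambda)\|h\|^2\le C(B_J+LV_J).$$

*The noise matrix.* Since $E$ is Toeplitz, $\|E\|\le\sup_{|z|=1}|P(z)|$, where $P(z)=\sum_{s=0}^{n-1}\epsilon_{t_0+s}z^s$. By Bernstein's inequality for polynomials, this supremum is at most twice the maximum over $7n$ equally spaced points. At each point, applying (S) to the real and imaginary parts gives $\mathbb P(|P(z)|^2>8nL)\le4/T^2$. Therefore
$$\mathbb P(\|E\|^2>\lambda)\le28n/T^2 .$$

*The remaining term of the loss.* The matrix $\Theta_1$ is the matrix $\Theta$ of Proposition 1, with its first column deleted and a zero column appended. When $\|E\|^2\le\lambda$, Propositions 8 and 1 give
$$\sum_t(1-\alpha_t^2)\le\sum_t\ln\alpha_t^{-2}\le5\big(n\|h\|^2+n\|e\|^2/\lambda\big)\le C(V_J+B_J).$$
Otherwise the sum is at most $n$, which contributes at most 28 to its expectation. Adding the two terms proves the claim. ∎

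We now prove (3). Call a sequence of base filters a *path* if their intervals partition $[1,T]$. Generate a random path by choosing each filter uniformly among those that start at the required time. The recursion (2), with its sharing step, computes the estimator of Proposition 7 for this prior, because it adds up the weights of paths with the same current filter.

At most $T^5$ base filters start at any time. This gives the claim on running time, and it shows that a path of $m$ filters has $\ln(1/\pi)\le5mL$.

Fix the partition, tapers and baselines, and consider one piece $J$. Round its baseline to the grid. Each residual changes by at most $(1+\|g\|_1)/T$, so the new squared bias is at most $2B_J+4(1+V_J)$.

If $|g_0|\le\frac12$, use the regression filter on this piece and apply Proposition 9. Otherwise use the pass-through filter, whose total loss is $3|J|\le12V_J$. Proposition 7, applied to the resulting path, gives (3).

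For (4), give half of each share to additional base filters. Choose the interval $J$ and the grid baseline $c$ uniformly. Choose $\nu$ from the prior at the end of Appendix A, built for length $n=|J|$ with $A=\ln n/\ln\ln n$. Use $\nu=0$ if $n$ is below the absolute constant required by Proposition 3. The filter has $\alpha_t=1$ and $p_t=c+\nu_t$, so its expected excess loss is $\sum_{t\in J}(\theta_t-c-\nu_t)^2$.

Round the baselines as before. If $n$ is large and $V_J\le n/\sqrt{\ln n}$, Proposition 3 supplies a $\nu$ whose excess loss and negative log-prior mass sum to at most
$$C\frac{\ln n}{\ln\ln n}(B_J+V_J+1)\le C\frac{L}{\ln L}(B_J+V_J+1).$$
In every other case the pass-through filter has loss $3n\le C+3\sqrt L\,V_J$. Selecting the intervals and baselines costs at most $CmL$ in total. Proposition 7 then gives (4). ∎
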